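# A Sharp Sample-Size Threshold for Feature Set Partitioning with Random Conditionally Independent Subsets

Claude

*Autonomous unpublished manuscript*

**Keywords**
Feature Set Partitioning, Sample Complexity, Naïve Bayes Combination, All-or-Nothing Transition

## Abstract

Rokach evaluated genetic feature set partitioning on the synthetic problems INDEP(*m*,*l*), whose binary features form *m* hidden, conditionally independent subsets of size *l*. This paper determines the best asymptotic performance of any algorithm on these problems. We assume that the probability tables are uniform on the simplex, that $m\to\infty$, and that $l/\ln\ln m\to\infty$. The critical training set size is

$$N^*=2\sqrt{\frac{2^l\,l\ln m}{2\ln2-1}}.$$

With $(1+\varepsilon)N^*$ instances, the partitioning can be recovered exactly with probability tending to one. With $(1-\varepsilon)N^*$ instances, no algorithm is asymptotically closer to it, in expected structural distance, than the partitioning into singletons. When $m=2^{l/2}$, the best generalization error falls from $1/2$ to $0$ at the same point. The optimal method is exhaustive. We give a polynomial-time method that finds most subsets from $2^{(1+\alpha)l}$ instances, and a lower bound for low-degree polynomials as evidence that the exponent cannot be reduced.

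## 1. Introduction and Motivation

Feature set partitioning trains one classifier on each of several disjoint feature subsets and combines the results. When the subsets are independent given the class, the naïve Bayes combination loses nothing. The subsets, however, must be discovered from the training set.

Rokach [1] proposed a genetic algorithm, GOV, for this task. He tested it on the INDEP(*m*,*l*) problems, measuring the structural distance between its output and the hidden partitioning as the training set grew. Such an experiment cannot tell whether the remaining distance is due to the search or to a shortage of data.

As an example of the available evidence, consider two training instances of the same class. If the tables are uniform on the simplex, they agree on all *l* features of a hidden subset with probability $2/(2^l+1)$. They agree on *l* unrelated features with probability $2^{-l}$. A hidden subset therefore produces about twice the usual number of coincidences. This excess must stand out among roughly $m^l$ candidate subsets.

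The aim of this work is to find the exact point at which it does, and to show that nothing useful about the partitioning can be learned earlier.

Section 2 reviews related works and Section 3 formulates the problem. Section 4 presents the results, Section 5 discusses them, and Section 6 concludes. All proofs are given in the appendix.

## 2. Related Works

### 2.1 Feature set partitioning

Partitionings have been sought by hill-climbing [2] and by genetic search [1]. Lemma 1 of Ref. [1] shows that conditionally independent subsets preserve the optimal classification. Its Section 5.9 introduces the INDEP experiment studied here. No lower bound on the training set size is given there.

### 2.2 Sample size of feature selection

The closest result is due to Beretta, Harms and Koch [3]. For a target that depends on *k* of *n* binary features, they show that selecting the features at constant accuracy takes

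$$\Theta\Big(\sqrt{2^k\log\tbinom nk}+\log\tbinom nk\Big)$$

instances. Their algorithm relies on coincidences, as does Paninski's uniformity test [4]. The order of $N^*$ agrees with their bound. Their result concerns a single subset in a worst-case model, and it holds up to constant factors. We treat a complete partitioning in a random model and obtain the exact constant.

### 2.3 Planted structures

All-or-nothing transitions are known in sparse regression [5] and tensor PCA [6]. We follow these works in studying the divergence of the data from pure noise.

A partitioning into equal subsets is a perfect matching in a hypergraph. Planted matchings and related structures are studied in Refs. [7–9], where edge weights are independent given the hidden structure. Wang and Hu [10] prove a sharp threshold and an all-or-nothing statement for matching objects across several given views. In our problem no views are given, the subset size grows, and all candidates are scored on the same training set. Our proofs do not use these results.

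### 2.4 Originality and contribution

Under the assumptions of Section 3, this paper contributes:

- The exact threshold for recovering the partitioning, with a lower bound that excludes even partial recovery in structural distance.
- An example in which the optimal generalization error jumps from $1/2$ to $0$ at that threshold.
- A polynomial-time method and a low-degree lower bound whose sample exponents match.

Several tools are borrowed. The fitness function is the marginal likelihood of Cooper and Herskovits [11]. Revealing the subsets in random order follows Radhakrishnan's proof of Brégman's theorem [12], and we combine it with the variational bound on mutual information [13]. The low-degree method is described in Ref. [15]. The main new step is a reweighting in that variational bound, which shows that an algorithm finding large pieces of subsets would extract more information than the training set contains.

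## 3. Problem Formulation

Let $n=ml$ and $K=2^l$. Features take the values $\pm1$, and $x_G$ denotes the projection of an instance $x$ onto a feature subset $G$.

**Definition 1: The problem INDEP(*m*,*l*)**

A partitioning $Z$ of the $n$ features into $m$ subsets of size $l$ is drawn uniformly. For each $G\in Z$ and each class $c\in\{0,1\}$, a *table* $p_{G,c}$ is drawn independently and uniformly from the simplex of distributions on $\{\pm1\}^l$. An instance has a uniform label $y$. Given $y=c$, its projections $x_G$, $G\in Z$, are independent with distributions $p_{G,c}$. The training set $S$ consists of $N$ independent instances.

Ref. [1] asks for random tables without specifying their distribution. The uniform distribution is our reading of that procedure. Unless conditioned, probabilities and expectations include the choice of $Z$ and the tables. We write $P$ for the distribution of $S$, and $Q$ for pure noise, in which all features and labels are independent and uniform.

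**Definition 2: Structural distance**

Let $G(a)$ and $\hat G(a)$ be the subsets containing feature $a$ in $Z$ and in an estimate $\hat Z$. The fraction of feature pairs on which the partitionings disagree is

$$\delta(\hat Z,Z)=\frac1{n(n-1)}\sum_a|\hat G(a)\,\triangle\,G(a)|.\tag{1}$$

Ref. [1] also lets $\hat Z$ filter out features. Since $Z$ is exhaustive, every pair involving such a feature then counts as a disagreement. Turning these features into singletons cannot increase the distance, so we assume that $\hat Z$ is exhaustive.

The partitioning into singletons ignores the data and has distance

$$\delta_0=\frac{l-1}{n-1}.$$

This is the baseline that an algorithm should beat.

**Standing assumption.** Throughout the paper, $m\to\infty$ and $l/\ln\ln m\to\infty$. Consequently $l\ln m=K^{o(1)}$, while $K=m^{o(l)}$ and $m=m^{o(l)}$. Inequalities are asserted for sufficiently large $m$.

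We put

$$h=2\ln2-1,\qquad N^*=2\sqrt{Kl\ln m/h},\qquad \Lambda=\frac{N^2}{4K}.$$

If $N=\lfloor\sqrt\beta N^*\rfloor$ for a fixed $\beta>0$, then

$$h\Lambda=(\beta+o(1))\,l\ln m.\tag{2}$$

## 4. The Limits of Feature Set Partitioning

### 4.1 Fitness function

Let $N_c$ be the number of instances of class $c$, and let $N_{c,v}(G)$ count those with $x_G=v$. The fitness of a set $G$ of $l$ features is

$$L(G)=\prod_{c}\mathbb E_{p}\prod_{u:\,y_u=c}Kp(x_{u,G})
=\prod_c\frac{K^{N_c}\prod_vN_{c,v}(G)!}{K(K+1)\cdots(K+N_c-1)},\tag{3}$$

where $p$ is uniform on the simplex. Thus $0<L(G)\le K^N$, $\mathbb E_QL(G)=1$, and

$$P(S\mid Z)/Q(S)=\prod_{G\in Z}L(G).\tag{4}$$

Fix $\gamma\in(0,1/10]$. An $l$-set is *near* if it shares more than $(1-\gamma)l$ features with some subset of $Z$. Otherwise it is *far*. The number of near sets is at most

$$m\,2^l(em/\gamma)^{\gamma l}=m^{\gamma l+o(l)}.\tag{5}$$

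For a distribution $q$ on $r$ cells, let $\rho(q)=r\sum_vq(v)^2$. Let $p_B$ denote the marginal of a table $p$ on a set $B$ of its features.

**Lemma 1: Typical tables**

*Let $N\ge\sqrt K$. There is an event $\mathcal R$, determined by $Z$, the tables and the labels, with $\Pr(\mathcal R^c)\le\exp(-K^{\gamma/4})$, on which $|N_c-N/2|\le N^{2/3}$ and every table $p$ satisfies:*

1. *$\max_vp(v)\le K^{-9/10}$;*
2. *$\rho(p)=2+o(1)$, and $\rho(p_B)\le3/2+o(1)$ whenever $|B|<l$;*
3. *$|2^{|B|}p_B(v)-1|\le K^{-\gamma/3}$ for all $v$ whenever $|B|\le(1-\gamma)l$.*

**Lemma 2: Fitness of true and false subsets**

*Let $N=\lfloor\sqrt\beta N^*\rfloor$ with $\beta>0$ fixed. Condition on any $Z$, tables and labels in $\mathcal R$. For every $l$-set $G$:*

1. *If $G\in Z$ and $\xi>0$ is fixed, then $\Pr(|\ln L(G)-h\Lambda|>\xi\Lambda)\le m^{-c_0l}$, where $c_0=c_0(\beta,\xi)>0$.*
2. *If $G\notin Z$, then $\mathbb E\,L(G)^{1/2}\le e^{\Lambda/8}$.*
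3. *If $G$ is far, then $\mathbb E\,L(G)\le1+K^{-\gamma/3}$.*

### 4.2 Recovery of the partitioning

The next lemma is the core of the lower bound. Let $D_N$ be the Kullback–Leibler divergence of $P$ from $Q$ for $N$ instances.

**Lemma 3: Below the threshold**

*Fix $\beta\in(0,1)$, $\eta=(1-\beta)/5$ and $0<\gamma<\min(\eta,1/10)$. Let $N=\lfloor\sqrt\beta N^*\rfloor$. Then*

$$D_N\le m^{1-\eta}\,l\ln m+3mK^{-\gamma/3}.$$

*Moreover, uniformly over all estimators $\hat Z$, a uniformly chosen feature $a$ satisfies*

$$\psi:=\Pr\big(|\hat G(a)|\le2l\ \text{ and }\ |\hat G(a)\cap G(a)|\ge\gamma l\big)=o(1).$$

**Theorem 1: Sharp threshold for feature set partitioning**

*Fix $\varepsilon\in(0,1)$. Under the standing assumption:*

1. *If $N\ge(1+\varepsilon)N^*$, an exhaustive search over $l$-sets returns exactly $Z$ with probability $1-o(1)$.*
2. *If $N\le(1-\varepsilon)N^*$, every algorithm, regardless of its running time, has $\mathbb E\,\delta(\hat Z,Z)\ge(1-o(1))\delta_0$.*

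### 4.3 Classification of an unlabeled instance

An inducer might classify well without identifying the partitioning. The following theorem gives a range in which this is impossible. Errors are averaged over the problem and the training set.

**Theorem 2: Sharp threshold for the generalization error**

*Fix $\varepsilon\in(0,1)$. Under the standing assumption:*

1. *If $m\le2^{l/2+o(l)}$ and $N\le(1-\varepsilon)N^*$, every inducer has error at least $1/2-o(1)$.*
2. *If $m\ge2^{l/2}$ and $N\ge(1+\varepsilon)N^*$, exhaustive search followed by a naïve Bayes combination of Laplace-corrected tables has error $o(1)$.*

Both parts apply to INDEP($2^{l/2},l$) with $l$ even. The proof also shows that, in this example, an inducer that is told $Z$ has error $o(1)$ already at $\lfloor(1-\varepsilon)N^*\rfloor$ instances. The jump is therefore caused by the unknown partitioning.

### 4.4 Computational cost

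The search in Theorem 1 takes time $m^{l+o(l)}$ and uses $2^{l/2+o(l)}$ instances. The next result suggests that efficient methods need about the square of that number.

**Theorem 3: Efficient methods**

*Fix $\alpha\in(0,1/4]$. Under the standing assumption:*

1. *If $N\ge2^{(1+\alpha)l}$, an algorithm using $O(n^2N)$ operations returns a partitioning that contains, in expectation, $(1-o(1))m$ subsets of $Z$.*
2. *Let $N\le2^{(1-\alpha)l}$, $l^7\le m\le2^{\alpha l/3}$, and let $d\ge1$ satisfy $d\ln(d+1)\le\alpha l\ln m/48$. Let $f$ be a polynomial of degree at most $d$ in the feature values, whose coefficients may depend on the labels. Then, uniformly in $f$,*
$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\operatorname{Var}_Qf}.$$

Part 2 concerns distinguishing the data from noise. The following reduction connects it to recovery, including for larger $m$.

**Lemma 4: Recovery implies detection**

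*Let $m_0\le m$, $m_0\to\infty$ and $N\ge2N^*(m_0,l)$. Suppose an algorithm returns a partitioning containing, in expectation, at least $\varphi m$ true subsets of INDEP($m,l$). Then, with polynomial additional time, it yields a test that accepts INDEP($m_0,l$) with probability at least $\varphi-o(1)$ and accepts noise with probability $o(1)$.*

Suppose that $l=\Theta(\log m)$, so that the tables have polynomial size, and take $m_0=\min(m,\lfloor2^{\alpha l/3}\rfloor)$. For $2N^*\le N\le2^{(1-\alpha)l}$, recovering a constant fraction of the subsets then solves a detection problem on which polynomials of degree $\Omega(\log^2n/\log\log n)$ fail.

## 5. Discussion

The results bear on Ref. [1] in three ways:

1. No change of encoding, crossover operator, fitness function or base classifier can beat the singleton partitioning asymptotically below $N^*$.
2. Above $N^*$, the subsets can be identified although a vanishing fraction of the cells of each table has been observed.
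3. Structural distances should be compared with $\delta_0$. Every INDEP entry in Table 8 of Ref. [1] exceeds $\delta_0$. For instance, the best entry for INDEP(50,6) is 0.18, whereas $\delta_0\approx0.017$. The penalty for filtered-out features may account for part of this difference.

The results also have limitations:

1. They are asymptotic and do not give numerical predictions for the sizes $l\le6$ used in that table.
2. The constant in $N^*$ is established only for tables that are uniform on the simplex.
3. The jump in generalization error is proved only for $2^{l/2}\le m\le2^{l/2+o(l)}$.
4. Part 2 of Theorem 3 is a bound on polynomials. It is evidence of computational hardness, not a running-time lower bound for all algorithms.

## 6. Conclusions

For INDEP problems with uniform random tables and growing subsets, the training set size needed for feature set partitioning has been determined up to a factor $1+o(1)$. Recovery passes directly from the trivial baseline to the exact partitioning. Issues for further study include the generalization error for larger $m$, other table distributions, and subsets of unequal sizes.

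## References

1. L. Rokach, Genetic algorithm-based feature set partitioning for classification problems, Pattern Recognition, 41 (2008): 1676–1700.
2. L. Rokach and O. Maimon, Feature set decomposition for decision trees, Intelligent Data Analysis, 9 (2005): 131–158.
3. L. Beretta, N. Harms and C. Koch, Feature selection and junta testing are statistically equivalent, arXiv:2505.04604, 2025.
4. L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Transactions on Information Theory, 54 (2008): 4750–4755.
5. G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, Proc. COLT, 2019.
6. J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, arXiv:2007.11138, 2020.
7. U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborová, Planted matching problems on random hypergraphs, arXiv:2209.03423, 2022.
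8. L. Villani and D. Yang, Planted matchings in random hypergraphs, arXiv:2612.05323, 2026.
9. Z. Hou and J. Liu, Recovery thresholds for hidden weighted sparse graphs, arXiv:2606.14335, 2026.
10. R. Wang and J. Hu, Shared information governs multi-view planted matching, arXiv:2611.32892, 2026.
11. G. Cooper and E. Herskovits, A Bayesian method for the induction of probabilistic networks from data, Machine Learning, 9 (1992): 309–347.
12. J. Radhakrishnan, An entropy proof of Bregman's theorem, Journal of Combinatorial Theory A, 77 (1997): 161–164.
13. D. Barber and F. Agakov, The IM algorithm: a variational approach to information maximization, Proc. NIPS, 2003.
14. D. Blackwell and J. MacQueen, Ferguson distributions via Pólya urn schemes, Annals of Statistics, 1 (1973): 353–355.
15. D. Kunisky, A. Wein and A. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636, 2019.

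## Appendix: Proofs

We use two standard descriptions of a uniform table $p$.

- **Exponential representation.** We have $p=W/\sum_vW_v$, where the $W_v$ are independent exponential variables of mean one. The sum is independent of $p$.
- **Urn representation [14].** With $p$ integrated out, after $r$ draws the next draw copies a uniformly chosen earlier draw with probability $r/(K+r)$. Otherwise it is a fresh uniform value.

### A.1. Proof of Lemma 1

By Hoeffding's inequality, the condition on the labels fails with probability at most $2\exp(-2N^{1/3})$.

By Bernstein's inequality, an average of $r$ of the $W_v$ differs from 1 by more than $t\le1$ with probability at most $2\exp(-\Omega(rt^2))$. The quantity $2^{|B|}p_B(v)$ is an average of $2^{l-|B|}$ of the $W_v$, divided by the average of all of them. For $|B|\le(1-\gamma)l$, take $t=K^{-\gamma/3}/3$. A union bound over the at most $2m3^l$ choices of table, $B$ and $v$ gives property 3, with failure probability $\exp(-\Omega(K^{\gamma/3}))$. On the same event, $\sum_vW_v=(1+o(1))K$ for every table.

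Except with probability $2mK\exp(-K^{1/20})$, all $W_v$ are at most $K^{1/20}$. This gives property 1.

For property 2, apply Hoeffding's inequality to the variables truncated at $K^{1/20}$. The average of the $K$ terms $W_v^2$ is $2+o(1)$. For each feature, pair the cells that differ only in that feature. The average of the $K/2$ terms $(W_v+W_{v'})^2$ is $6+o(1)$. Each statement, with deviation $K^{-1/10}$ from the truncated mean, fails with probability $\exp(-\Omega(K^{3/5}))$. Hence $\rho(p)=2+o(1)$, and $\rho(p_B)=6/4+o(1)$ for $|B|=l-1$. By Cauchy–Schwarz, taking a further marginal cannot increase $\rho$.

The failure probabilities sum to at most $\exp(-K^{\gamma/4})$, because $\ln m=K^{o(1)}$. ∎

### A.2. Proof of Lemma 2

Under the conditioning, the projections onto $G$ are independent across instances. In class $c$ their distribution $q_c$ is the product of the table marginals on the pieces $G\cap G'$, $G'\in Z$. At most one piece has more than $(1-\gamma)l$ features, and $\rho$ is multiplicative over products. Lemma 1 therefore gives:

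- $\max_vq_c(v)\le2K^{-9/10}$;
- $\rho(q_c)=2+o(1)$ if $G\in Z$, and $\rho(q_c)\le3/2+o(1)$ otherwise;
- $|Kq_c(v)-1|\le(1+K^{-\gamma/3})^l-1\le K^{-\gamma/4}$ if $G$ is far.

*Parts 1 and 2.* Put $\mu_v=N_cq_c(v)$, so that $\max_v\mu_v=o(1)$. The counts $N_{c,v}$ are distributed as independent Poisson variables with means $\mu_v$, conditioned on having sum $N_c$. That event has probability at least $1/(3\sqrt N)$.

For $z\in[-1,1]$ and a Poisson variable $Y$ of mean $\mu\le1/2$,

$$\mathbb E(Y!)^z=1+e^{-\mu}\sum_{k\ge2}\mu^k\frac{(k!)^z-1}{k!}=1+(2^z-1)\frac{\mu^2}2+O(\mu^3).$$

Here $\sum_v\mu_v^2/2=(1+o(1))\rho(q_c)\Lambda/2$ and $\sum_v\mu_v^3=o(\Lambda)$. The remaining factor for class $c$ in Equation (3) has logarithm

$$-\sum_{r<N_c}\ln(1+r/K)=-\Lambda/2+o(\Lambda).$$

Since $\ln N=O(l)=o(\Lambda)$, we obtain

$$\mathbb E\,L(G)^z\le\exp\Big(\Lambda\Big[(2^z-1)\frac{\rho(q_0)+\rho(q_1)}2-z\Big]+o(\Lambda)\Big).$$

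For $G\in Z$, the bracket tends to $2(2^z-1)-z=hz+O(z^2)$. Markov's inequality, with small positive and negative $z$, proves part 1 in view of Equation (2).

For $G\notin Z$ and $z=1/2$, the bracket is at most $\frac32(\sqrt2-1)-\frac12+o(1)<\frac18$. This proves part 2.

*Part 3.* Write $Kq_c=1+g$, where $\sum_vg_v=0$ and $|g_v|\le K^{-\gamma/4}$. By the first form of Equation (3), class $c$ contributes to $\mathbb E L(G)$ the factor

$$\mathbb E_p(1+\langle g,p\rangle)^{N_c}\le\mathbb E_p\,e^{N_c\langle g,p\rangle}.$$

Since $\mathbb E[W\mid p]=Kp$, Jensen's inequality bounds this by

$$\mathbb E\,e^{(N_c/K)\langle g,W\rangle}=\prod_v\Big(1-\frac{N_cg_v}K\Big)^{-1}\le\exp\Big(\frac{N_c^2}{K}K^{-\gamma/2}\Big).$$

The last step uses $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, together with $\sum_vg_v=0$. Hence $\mathbb EL(G)\le\exp(4\Lambda K^{-\gamma/2})\le1+K^{-\gamma/3}$. ∎

### A.3. Proof of Lemma 3

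It suffices to consider deterministic estimators. Let $\kappa=\mathbb E\ln L(G)$ for a subset $G\in Z$ chosen independently of the data. Equation (4) gives

$$I(Z;S)=m\kappa-D_N.\tag{6}$$

Put $T=m^{(\beta+\eta)l}$ and $\tilde L=\min(L,T)$. By Equation (2) and Lemmas 1 and 2, a true subset has $L>T$ with probability $m^{-\Omega(l)}$. Since $\ln L\le N\ln K=m^{o(l)}$, a true subset satisfies

$$\mathbb E\ln\tilde L(G)\ge\kappa-K^{-1}.\tag{7}$$

In particular, $\kappa\le l\ln m$.

*Step 1: Revealing the subsets.* For $k=m,m-1,\dots,1$, choose $a_k$ uniformly from the $kl$ features not yet covered, and reveal $G_k=G(a_k)$. Let $H_k$ consist of $a_k$ and everything revealed before it.

A *candidate* is an $l$-set of uncovered features that contains $a_k$. Given $H_k$, the subset $G_k$ is uniform among the

$$M_k=\binom{kl-1}{l-1}\ge k^{l-1}$$

candidates. The revealed sequence is independent of $S$ given $Z$. Data processing and the chain rule therefore give

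$$I(Z;S)\ge\sum_kI(G_k;S\mid H_k).$$

For any positive weights $w$ computed from $S$ and $H_k$, Gibbs' inequality followed by Jensen's inequality gives

$$I(G_k;S\mid H_k)\ge\mathbb E\ln w(G_k)-\ln\mathbb E\Big[\frac1{M_k}\sum_{G\text{ candidate}}w(G)\Big].\tag{8}$$

We use this only for $k>k_0=\lfloor m^{1-\eta}\rfloor$.

*Step 2: The weight of a family of candidates.* Condition on $Z$, the tables and the labels in $\mathcal R$, and on $H_k$. By Equation (5), the near candidates contribute at most

$$\frac{m^{\gamma l+o(l)}\,T}{m^{(1-\eta)(l-1)}}=m^{(\gamma-3\eta)l+o(l)}\le m^{-\eta l}$$

to the average of $\tilde L$. By part 3 of Lemma 2, any family $\mathcal F$ of candidates fixed by the conditioning thus satisfies

$$\mathbb E\Big[\frac1{M_k}\sum_{G\in\mathcal F}\tilde L(G)\Big]\le(1+K^{-\gamma/3})\frac{|\mathcal F|}{M_k}+m^{-\eta l}.\tag{9}$$

*Step 3: Light pieces.* Let $s=\lceil\gamma l\rceil$. An $s$-set $B$ of uncovered features containing $a_k$ is *light* if

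$$\frac1{M_k}\sum_{\text{candidates }G\supseteq B}\tilde L(G)\le m^{-\gamma l/2}.$$

This property depends only on $S$ and $H_k$.

The fraction of candidates containing $B$ is

$$\prod_{i=1}^{s-1}\frac{l-i}{kl-i}\le k^{-(s-1)}\le m^{1-0.8\gamma l}.$$

By Equation (9), the sum defining lightness has conditional expectation at most $m^{-0.7\gamma l}$. Apply Markov's inequality and a union bound over the at most $2^l$ sets $B\subseteq G_k$. All of them are light, except with probability

$$2^lm^{-0.2\gamma l}+\Pr(\mathcal R^c)=o(1).$$

*Step 4: Rewarding the estimator's guess.* If $|\hat G(a_k)|\le2l$, let $\mathcal E_k$ be the family of candidates that contain a light subset of $\hat G(a_k)$. Otherwise let $\mathcal E_k$ be empty. There are at most $4^l$ such light subsets. Hence, for every training set,

$$\frac1{M_k}\sum_{G\in\mathcal E_k}\tilde L(G)\le4^lm^{-\gamma l/2}.\tag{10}$$

The feature $a_k$ is uniform and independent of $(Z,S)$. Step 3 therefore gives $\Pr(G_k\in\mathcal E_k)\ge\psi-o(1)$, uniformly in $k>k_0$.

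Now choose

$$w(G)=\tilde L(G)\big(1+m^{\gamma l/4}\,\mathbf 1[G\in\mathcal E_k]\big).$$

By Equations (9) and (10), the expected average of $w$ is at most

$$1+K^{-\gamma/3}+m^{-\eta l}+T\Pr(\mathcal R^c)+4^lm^{-\gamma l/4}\le1+2K^{-\gamma/3}.$$

Equations (7) and (8) then yield

$$I(G_k;S\mid H_k)\ge\kappa-3K^{-\gamma/3}+\frac{\gamma l\ln m}4\Pr(G_k\in\mathcal E_k).$$

Summing over $k>k_0$ and using Equation (6), we obtain

$$D_N+\frac{\gamma l\ln m}4\sum_{k>k_0}\Pr(G_k\in\mathcal E_k)\le m^{1-\eta}l\ln m+3mK^{-\gamma/3}.$$

Both terms on the left are nonnegative. Dropping the second proves the bound on $D_N$. Dropping the first and dividing by $ml\ln m$ proves $\psi=o(1)$. ∎

### A.4. Proof of Theorem 1

*Part 1.* Let $\beta=(1+\varepsilon)^2$ and $\gamma=1/10$, and use the first $\lfloor\sqrt\beta N^*\rfloor$ instances. Choose $\theta\in(0,1/10]$ with $(1-\theta)\beta>1$. Output all $l$-sets whose fitness is at least

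$$T_+=e^{(1-\theta)h\Lambda}.$$

Condition on $\mathcal R$ and apply Lemma 2 to the three possible mistakes.

- Some true subset is missed with probability at most $m\cdot m^{-c_0l}=o(1)$.
- There are at most $(em)^l$ far sets. Each is output with probability at most $2/T_+=m^{-(1-\theta)\beta l+o(l)}$. The total is $o(1)$.
- A near set outside $Z$ is output with probability at most $e^{\Lambda/8-0.45h\Lambda}\le e^{-0.048\Lambda}\le m^{-0.12l}$. There are at most $m^{0.1l+o(l)}$ such sets, so the total is again $o(1)$.

Thus the output is $Z$ with probability $1-o(1)$.

*Part 2.* An algorithm may ignore instances, so we can take $N=\lfloor(1-\varepsilon)N^*\rfloor$ and apply Lemma 3. Outside the event defining $\psi$, either $|\hat G(a)|>2l$ or $|\hat G(a)\cap G(a)|<\gamma l$. In both cases $|\hat G(a)\triangle G(a)|\ge(1-\gamma)l$. Equation (1) gives

$$\mathbb E\,\delta\ge(1-\gamma)(1-o(1))\delta_0.$$

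Since $\gamma$ can be arbitrarily small, the claim follows. ∎

### A.5. Proof of Theorem 2

*Part 1.* Let

$$\Gamma_j=D_{j+1}-D_j=(n+1)\ln2-H(\text{instance }j+1\mid\text{first }j\text{ instances}),$$

where instances include their labels and $H$ denotes entropy. The instances are exchangeable, so $\Gamma_j$ is nonnegative and nondecreasing.

Put $N'=\lfloor(1-\varepsilon/2)N^*\rfloor$. Since $m\le K^{1/2+o(1)}$, Lemma 3 gives $D_{N'}=o(\sqrt K)$. Also $N'-N\ge\sqrt K$. Therefore

$$\Gamma_N\le\frac{D_{N'}}{N'-N}=o(1).$$

The quantity $\Gamma_N$ is the expected divergence, from the uniform distribution, of a new labeled instance given $S$. Under the uniform distribution every classifier has error $1/2$. By Pinsker's and Jensen's inequalities, the actual error is at least $1/2-\sqrt{\Gamma_N/2}$.

*Part 2.* First suppose that $Z$ is known and that $N=\lfloor\sqrt\beta N^*\rfloor$ for any fixed $\beta>0$. Given $Z$ and $S$, a new instance of class $c$ has distribution

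$$\prod_{G\in Z}\hat p_{G,c}(x_G),\qquad \hat p_{G,c}(v)=\frac{1+N_{c,v}(G)}{K+N_c}.$$

Choose the class with the larger product. Since $\min(u,v)\le\sqrt{uv}$, the conditional error is at most $\prod_{G\in Z}b_G$, where

$$b_G=\sum_v\sqrt{\hat p_{G,0}(v)\hat p_{G,1}(v)}=1-\frac12\sum_v\Big(\sqrt{\hat p_{G,1}(v)}-\sqrt{\hat p_{G,0}(v)}\Big)^2.$$

A value observed in class 1 but not in class 0 has $\hat p_{G,1}\ge2/(K+N)$ and $\hat p_{G,0}\le1/K$. It contributes at least $0.08/K$ to $1-b_G$.

Condition only on $Z$ and on labels with $|N_c-N/2|\le N^{2/3}$. Two instances agree on $G$ with probability at most $2/K$. The expected number of these values is therefore at least $N_1(1-2N/K)\ge0.4N$. Hence $\mathbb E\,b_G\le1-N/(40K)$.

The $b_G$ are independent under this conditioning, so the error is at most

$$\exp\Big(-\frac{mN}{40K}\Big)+o(1).$$

This tends to zero when $m\ge\sqrt K$, because $N/\sqrt K\to\infty$.

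For unknown $Z$, use the first $\lfloor(1+\varepsilon)N^*\rfloor$ instances and replace $Z$ by the output of Theorem 1. This adds $o(1)$ to the error. ∎

### A.6. Proof of Theorem 3

*Part 1.* Use the instances of class 1. With probability $1-o(1)$ there are at least $N/3$ of them. Join features $a,b$ when the empirical mean of $x_ax_b$ has absolute value at least $\vartheta=K^{-1/2-\alpha/3}$. Output the connected components.

By Hoeffding's inequality, all empirical means are within $\vartheta/2$ of their values under the tables, except with probability $n^2\exp(-\Omega(K^{\alpha/3}))=o(1)$.

Within a true subset, the mean of $x_a$ and the mean of $x_ax_b$ for $a\ne b$ are each distributed as $2\,\mathrm{Beta}(K/2,K/2)-1$. By the Bernstein bound in A.1, all single-feature means have absolute value at most $K^{-1/3}$ with probability $1-o(1)$. Features in different subsets then satisfy $|\mathbb E\,x_ax_b|\le K^{-2/3}<\vartheta/2$, and are not joined.

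The density of this Beta distribution is $O(\sqrt K)$. A pair within a subset thus has $|\mathbb E\,x_ax_b|<2\vartheta$ with probability $O(K^{-\alpha/3})$. A union bound over its $O(l^2)$ pairs shows that any given true subset is a component with probability $1-o(1)$.

*Part 2.* Fix the labels. For a set $J$ of entries of the $N\times n$ feature matrix, let $\chi_J$ be their product. These monomials are orthonormal under $Q$. By Cauchy–Schwarz, first over monomials and then over labels, it suffices to show, uniformly in the labels, that

$$\sum_{1\le|J|\le d}(\mathbb E_P\chi_J)^2=o(1).\tag{11}$$

The hypothesis on $d$ implies $d\le l\ln m=K^{o(1)}$. Put $\lambda=4d/K$.

Suppose that $J$ involves $s$ features and $t$ instances, so that $s,t\le d$. Given $Z$, let $b$ be the number of subsets that $J$ meets. For each such subset $G$, let $t_G$ be the number of instances in which $J$ has an entry in $G$.

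Generate the projections of these $t_G$ instances by the urn scheme, separately in each class. If one of them is neither a copy nor copied, the part of $\chi_J$ in $G$ has conditional mean zero. A nonzero contribution thus requires $t_G\ge2$ and at least $t_G/2$ copies. Each instance is a copy independently with probability at most $d/K$. The absolute value of the mean is therefore at most

$$2^{t_G}(d/K)^{t_G/2}=\lambda^{t_G/2}.$$

The subsets are independent given $Z$ and the labels. Whenever the product of their means is nonzero, $\sum_Gt_G\ge\max(t,2b)$. Since $\lambda^{\alpha/2}\le K^{-\alpha/3}\le1/m$,

$$|\mathbb E[\chi_J\mid Z]|\le\lambda^{(1-\alpha/2)t/2}\,m^{-b}.$$

Expose the subset memberships of the $s$ features one at a time. Each feature enters a previously met subset with conditional probability at most $d/m$. Otherwise it contributes a factor $1/m$ to $m^{-b}$. Hence $\mathbb E\,m^{-b}\le(2d/m)^s$.

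The number of sets $J$ with given $s,t$ is at most $n^sN^t\,\Pi(s,t)$, where

$$\Pi(s,t)=\min\big(2^{st},(d+1)^{2d}\big).$$

The left side of Equation (11) is consequently at most

$$\sum_{s,t\ge1}\Big(\frac{4ld^2}m\Big)^s\big(N\lambda^{1-\alpha/2}\big)^t\,\Pi(s,t)\le\sum_{s,t\ge1}m^{-s/2}K^{-\alpha t/3}\,\Pi(s,t).$$

Here we used $m\ge l^7$ and $N\le K^{1-\alpha}$.

If $s\le\alpha l/6$, then $\Pi\le2^{st}\le K^{\alpha t/6}$. Otherwise $\Pi\le(d+1)^{2d}\le m^{\alpha l/24}\le m^{s/4}$. The sum is therefore at most

$$\sum_{s,t\ge1}m^{-s/4}K^{-\alpha t/6}=o(1).\qquad∎$$

### A.7. Proof of Lemma 4

Given a training set on $m_0l$ features, generate $m-m_0$ further subsets by the urn scheme, using the same labels. Permute all features uniformly and run the algorithm. Accept if it returns an $l$-set of original features whose fitness is at least $T_+$. The fitness and $T_+$ are computed as in A.4, for the parameters $m_0,l$, with $\beta=4$ and $\theta=1/10$.

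If the input follows INDEP($m_0,l$), the enlarged set follows INDEP($m,l$). The original subsets are a uniformly random selection of its $m$ subsets, independent of the algorithm's input given $Z$. A given original subset is thus returned with probability at least $\varphi$. By Lemmas 1 and 2, it passes the fitness test with probability $1-o(1)$.

If the input is noise, every $l$-set of original features has expected fitness 1. The probability that any of them passes is at most

$$(em_0)^l/T_+=m_0^{-2.6l+o(l)}=o(1).\qquad∎$$
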